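# A threshold for the Fisher information in the histogram of a diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fisher information in the histogram of a stochastic process is commonly computed by treating the histogram as a Gaussian vector. We determine how long the record must be for this to give the right answer when the bins are small. We consider a stationary diffusion with unit noise and smooth drift on a torus of dimension $d\ge4$, recorded for a time $\tau$ in bins of side $\varepsilon\to0$. Let $\tau_*=\varepsilon^{4-d}$ for $d\ge5$ and $\tau_*=\ln(1/\varepsilon)$ for $d=4$, and fix $\delta\in(0,1)$. If $\tau\ge\tau_*^{1+\delta}$, the Gaussian formula gives the exact information rate for a drift parameter, even when almost every bin is empty. If $\tau\to\infty$ with $\tau\le\tau_*^{1-\delta}$ and detailed balance is broken, the histogram has the same information rate as the whole trajectory. This holds even for a parameter that has no effect on the steady state.

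## I. Introduction

By the Cramér–Rao bound, an unbiased estimator of a parameter $\theta$ has variance at least $1/F$, where $F$ is the Fisher information of the data it uses. The information in the complete record of a correlated process has been studied in Refs. [2,3]. Smiga, Radaelli, Binder and Landi [1] asked how much of it survives when one keeps only the histogram $\boldsymbol q$, or empirical distribution. They modelled $\boldsymbol q$ as a Gaussian vector with mean $\boldsymbol p$ and covariance $\Sigma$, whose information is

$$
(\partial_\theta\boldsymbol p)^{\mathrm T}\Sigma^{-1}(\partial_\theta\boldsymbol p)+\tfrac12\operatorname{tr}\big[(\Sigma^{-1}\partial_\theta\Sigma)^2\big]. \tag{1}
$$

Here $\Sigma$ is inverted on its range. For a fixed alphabet only the first term grows with the length of the record. That term is their formula, and we denote it by $F^{(\mathrm G)}$. It vanishes whenever the steady state is independent of $\theta$.

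For a continuous observable, the alphabet is chosen by the experimenter, and subdividing the bins can only add information. This raises the question of how far $F^{(\mathrm G)}$ can be improved by refining the histogram. We answer it for diffusions on a torus with at least four coordinates, such as four particles on rings. The paths of such a process never cross themselves, so any ambiguity about their shape comes from the bins.

### A. Summary of the main results

Let $X$ be the stationary solution of

$$
dX_t=b_\theta(X_t)\,dt+dW_t \tag{2}
$$

on $\mathbb R^d/\mathbb Z^d$, with $d\ge4$ and $b$ jointly smooth in the parameter and the position. Write $p$ for the steady-state density and $u=b-\frac12\nabla\ln p$ for the local mean velocity. Detailed balance means $u\equiv0$. All quantities are evaluated at one fixed $\theta$.

Divide the torus into cubic bins of side $\varepsilon$, with $1/\varepsilon$ an integer. Let $q_x$ be the fraction of $[0,\tau]$ spent in bin $x$, and let $F^{(\mathrm{emp})}$ be the exact Fisher information of $\boldsymbol q$. Decompose

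$$
\partial_\theta b=\nabla\varphi+v,\qquad \nabla\cdot(pv)=0,
$$

and set

$$
f^{(\mathrm G)}=\int|\nabla\varphi|^2p,\qquad f^{(\mathrm{all})}=f^{(\mathrm G)}+\int|v|^2p. \tag{3}
$$

As shown in Sec. II, these are the rates of the Gaussian formula and of the full trajectory. The threshold time is

$$
\tau_*=\begin{cases}\ln(1/\varepsilon),&d=4,\\ \varepsilon^{4-d},&d\ge5.\end{cases} \tag{4}
$$

**Theorem 1.** *In the setting above, fix $\delta>0$. If $\varepsilon\to0$ and $\tau\ge\tau_*^{1+\delta}$, then $F^{(\mathrm{emp})}/\tau\to f^{(\mathrm G)}$.*

**Theorem 2.** *In the same setting, fix $\delta\in(0,1)$ and assume $u\not\equiv0$. If $\tau\to\infty$ and $\tau\le\tau_*^{1-\delta}$, then $F^{(\mathrm{emp})}/\tau\to f^{(\mathrm{all})}$.*

Theorem 1 is a lower bound on estimation error. In its regime every locally unbiased function of the histogram, however nonlinear, has variance at least $1/[\tau(f^{(\mathrm G)}+o(1))]$. Theorem 2 shows that the exponent of $\tau_*$ in Theorem 1 cannot be taken below one.

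**Table I.** Limit of $F^{(\mathrm{emp})}/\tau$ as $\tau\to\infty$ and $\varepsilon\to0$.

| | $\tau\le\tau_*^{1-\delta}$ | $\tau\ge\tau_*^{1+\delta}$ |
|---|---|---|
| Detailed balance holds | $f^{(\mathrm G)}$ | $f^{(\mathrm G)}$ |
| Detailed balance is broken | $f^{(\mathrm{all})}$ | $f^{(\mathrm G)}$ |

The closest earlier result is the formula of Ref. [1]. It concerns a fixed alphabet, so Theorem 2 limits its range without contradicting it. Dieball and Godec [4] analysed how the covariances of empirical densities and currents depend on spatial resolution. Dimension four is also known to be critical for estimating covariance parameters of Matérn fields [5].

The proof of Theorem 1 rearranges a path at places where it meets itself. This idea appears in work on Markov exchangeability [6] and on Brownian loop soups [7]. Here we reverse long rings of path segments at finite resolution and estimate the variance of the resulting statistic. The proof of Theorem 2 uses the familiar fact that dissipation reveals the direction of time [8].

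## II. Fisher information of a stationary diffusion

We write $\|\cdot\|$ for the $L^2$ norm and $C,c$ for positive constants. By Doeblin's argument, the transition density satisfies

$$
c\le\frac{p_t(z,z')}{p(z')}\le C,\qquad \Big|\frac{p_t(z,z')}{p(z')}-1\Big|\le Ce^{-ct}\qquad(t\ge1). \tag{5}
$$

Girsanov's theorem gives the score of the trajectory,

$$
S=\partial_\theta\ln p(X_0)+\int_0^\tau\nabla\varphi\cdot dW+S_\perp,\qquad S_\perp=\int_0^\tau v\cdot dW .
$$

Hence $\|S\|^2/\tau\to f^{(\mathrm{all})}$. The score of a statistic is the conditional expectation of the full score [9], so $F^{(\mathrm{emp})}=\|\mathrm E[S|\boldsymbol q]\|^2$. Since $\partial_\theta\mathrm E q_x=\operatorname{Cov}(S,q_x)$, the quantity $F^{(\mathrm G)}$ is the squared norm of the projection of $S$ onto the *linear* functions of $\boldsymbol q$.

With $\mathcal L=\frac12\Delta+b\cdot\nabla$, Itô's formula gives

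$$
\int_0^\tau\nabla\varphi\cdot dW=\varphi(X_\tau)-\varphi(X_0)-\int_0^\tau\mathcal L\varphi(X_t)\,dt .
$$

Replace $\mathcal L\varphi$ by its $p$-weighted average on each bin. This changes it by a mean-zero function of size $O(\varepsilon)$, so by (5) the integral changes by $O(\varepsilon\sqrt\tau)$ in $L^2$. Thus $S-S_\perp$ is within $o(\sqrt\tau)$ of a linear function of $\boldsymbol q$.

The variable $S_\perp$ is the score for perturbing the drift by $v$, which leaves $p$ unchanged. It is therefore orthogonal to all linear functions of $\boldsymbol q$. As $\tau\to\infty$ and $\varepsilon\to0$, we obtain

$$
F^{(\mathrm G)}=\tau f^{(\mathrm G)}+o(\tau),\qquad
F^{(\mathrm{emp})}=\tau f^{(\mathrm G)}+\big\|\mathrm E[S_\perp|\boldsymbol q]\big\|^2+o(\tau). \tag{6}
$$

In Stratonovich form, $S_\perp=\int v\circ dX-\int v\cdot u\,dt$. If $u\equiv0$, time reversal preserves the law of the path and the histogram, and it changes the sign of $S_\perp$. Then $\mathrm E[S_\perp|\boldsymbol q]=0$, which proves the first row of Table I.

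## III. Fisher information of the histogram

### A. Long records

Suppose that $k$ separate segments of the trajectory form a ring: each ends in the bin where the next begins, and the last ends where the first began. The ring can be traversed backwards, with the intervening parts of the path reordered but not reversed. This changes the currents and leaves the histogram exactly as it was. Summing over rings gives the following result, proved in Appendices A and B.

**Proposition 1.** *Under the assumptions of Theorem 1, for each fixed $h\in(0,1/4]$ there is a random variable $Z$ with*

$$
\mathrm E[Z|\boldsymbol q]=0,\qquad \operatorname{Var}(S_\perp-Z)\le C_1h\tau+o(\tau),
$$

*where $C_1$ is independent of $h$.*

It follows that $\|\mathrm E[S_\perp|\boldsymbol q]\|^2\le C_1h\tau+o(\tau)$. Inserting this in (6) and letting $h\to0$ proves Theorem 1.

The expected number of occupied bins is $O(\tau\varepsilon^{-2})$. Theorem 1 therefore covers a range $\tau_*^{1+\delta}\le\tau\ll\varepsilon^{2-d}$ in which almost every bin is empty. There the formula is correct although a typical entry of $\boldsymbol q$ is far from Gaussian.

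### B. Short records

Below the threshold, the occupied bins form a thin tube whose distant parts seldom touch. The occupation times supply a clock along the tube, and dissipation supplies its direction. We remove a small ball to cut the tube into long pieces and estimate the score of each piece separately. Appendices C and D turn this into a proof of the following result.

**Proposition 2.** *Under the assumptions of Theorem 2, there are functions $T'$ of the histogram such that $(S_\perp-T')/\sqrt\tau\to0$ in probability.*

The variables $S_\perp/\sqrt\tau$ are bounded in $L^4$. Clipping $T'$ at $\pm K\sqrt\tau$ and then letting $K\to\infty$ gives $\|S_\perp-\mathrm E[S_\perp|\boldsymbol q]\|^2=o(\tau)$. Since $\|S_\perp\|^2=\tau\int|v|^2p$, Eq. (6) proves Theorem 2.

## IV. Examples

### A. Constant force

Take $b=\theta e_1$ with $\theta\ne0$. The steady state is uniform, so $f^{(\mathrm G)}=0$ and $f^{(\mathrm{all})}=1$. Across the threshold, the fraction of information retained falls from one to zero.

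This example suggests how the threshold is related to the term dropped from (1). The Fourier mode $n$ of the occupation measure has variance asymptotic to $\tau^{-1}|n|^2/(\pi^2|n|^4+\theta^2n_1^2)$. Treating the modes with $|n|\le1/\varepsilon$ as Gaussian gives the trace term

$$
\sum_{0<|n|\le1/\varepsilon}\frac{2\theta^2n_1^4}{(\pi^2|n|^4+\theta^2n_1^2)^2}\asymp\tau_* .
$$

So the transition occurs where this term is comparable to $\tau$. This calculation is only a consistency check and plays no part in the proofs.

### B. Particles in a tilted periodic potential

Consider the joint histogram of $d\ge4$ independent particles on rings, with

$$
dX^i=[\theta-V'(X^i)]\,dt+dW^i,\qquad\theta\ne0,
$$

and $V$ smooth and periodic. Let $p_1$ be the one-particle steady state and put $\alpha=(\int1/p_1)^{-1}\le1$. Then $v_i(z)=\alpha/p_1(z_i)$, so $f^{(\mathrm{all})}=d$ and $f^{(\mathrm G)}=d(1-\alpha)$. The retained fraction falls from one to $1-\alpha$.

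## V. Conclusions

For the diffusions (2) with $d\ge4$, broken detailed balance and $v\not\equiv0$, the Gaussian formula becomes valid at $\tau=\tau_*^{1+o(1)}$. With $K$ bins and $d\ge5$, this is $\tau=K^{1-4/d+o(1)}$. For longer records no nonlinear processing improves on the formula. For shorter records that still grow without bound, the histogram loses only a vanishing fraction of the information.

We have not determined the information inside the critical window, where we expect a crossover governed by $\tau/\tau_*$. Like the Fisher information itself, the results are local in $\theta$.

## Appendix A: A statistic with zero conditional mean

Fix $h\in(0,1/4]$ and an integer $k\ge3$ with $\delta(k-1)>1$. Assume $\varepsilon^2<h/4$, and put $J=pv$.

We first introduce a weight that erases the position of the path within a bin. Let $\chi_x$ be the uniform probability density on the cube of side $\varepsilon/2$ concentric with bin $x$. Let $g^x$ be the transition density, over time $\varepsilon^2$, of Brownian motion killed on leaving $x$. To a path of duration $\varepsilon^2$ that runs from $z$ to $z'$ inside $x$, assign

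$$
\kappa=\varepsilon^d\chi_x(z)\chi_x(z')/g^x(z,z').
$$

Set $\kappa=0$ if the path changes bins. By scaling, $\kappa\le C$. The Brownian kernel weighted by $\kappa$ has the product form $\varepsilon^d\chi_x(z)\chi_x(z')$ in each bin.

A *strand* is a piece $\gamma=X[s,s+t]$ with $h\le t\le2h$. Let $x(\gamma)$ and $y(\gamma)$ be its first and last bins. We use the following quantities:

- $\kappa_{\rm in}$ and $\kappa_{\rm out}$ are the weights of its first and last $\varepsilon^2$ units of time.
- $I(\gamma)=\int J\circ dX$ is taken over the remaining middle part. Since $\nabla\cdot J=0$, it is also an Itô integral.
- $M(\gamma)=\exp(\int_\gamma b\cdot dX-\frac12\int_\gamma|b|^2dt)$ is its Girsanov density.
- $\bar p_x=\int\chi_xp$.
- $Q_t(x,y)=\mathrm E^0_x[\chi_y(X_{t-2\varepsilon^2})]$, where $\mathrm E_x^0$ refers to Brownian motion started from $\chi_x$. It is symmetric, and it lies between positive constants depending on $h$.

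With $x=x(\gamma)$ and $y=y(\gamma)$, define

$$
a^+(\gamma)=\frac{\kappa_{\rm in}\kappa_{\rm out}}{h\,\bar p_x\,M(\gamma)\,Q_t(x,y)},\qquad
a^-(\gamma)=\frac{\kappa_{\rm in}\kappa_{\rm out}\,I(\gamma)}{h\,t\,\bar p_x\,M(\gamma)},
$$

and

$$
Z=\frac{(k-1)!}{\tau^{k-1}\varepsilon^{dk}}\sum_{j=1}^k\int \mathbf 1_{\rm ring}\;a^-(\gamma_j)\prod_{i\ne j}a^+(\gamma_i)\prod_{i=1}^k ds_i\,dt_i . \tag{A1}
$$

The integral runs over strands in $[0,\tau]$ with $s_{i+1}\ge s_i+t_i+3$. The ring condition is $y(\gamma_i)=x(\gamma_{i+1})$ for all $i$ modulo $k$.

**Lemma 1.** $\mathrm E[Z|\boldsymbol q]=0$.

*Proof.* By uniqueness of Fourier transforms, it suffices to show that $\mathrm E[Z\exp(\mathrm i\int_0^\tau U(X_t)dt)]=0$ for every real $U$ that is constant on bins.

The factor $1/M$ converts the law of a strand into the Brownian law. Its transition kernel, weighted by $a^\pm e^{\mathrm i\int U}$ and restricted to end bins $x,y$, is therefore

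$$
\varepsilon^{2d}\chi_x(z)\chi_y(z')\,\hat a_t^\pm(x,y)/\bar p_x, \tag{A2}
$$

where

$$
\hat a^+_t(x,y)=\frac{e^{\mathrm i\varepsilon^2(U_x+U_y)}}{hQ_t(x,y)}\,\mathrm E^0_x\big[e^{\mathrm i\int U}\chi_y(X_{t-2\varepsilon^2})\big],
$$

$$
\hat a^-_t(x,y)=\frac{e^{\mathrm i\varepsilon^2(U_x+U_y)}}{ht}\,\mathrm E^0_x\big[I\,e^{\mathrm i\int U}\chi_y(X_{t-2\varepsilon^2})\big].
$$

Reversibility of Brownian motion makes $\hat a^+_t$ symmetric and $\hat a^-_t$ antisymmetric.

Let the ring visit the bins $x_0,\dots,x_k=x_0$. Let $\sigma_0,\dots,\sigma_k$ be the durations before, between and after the strands. By (A2) and the Markov property, the expectation of the integrand factorizes.

The initial and final parts contribute functions of $(x_0,\sigma_0)$ and $(x_0,\sigma_k)$. Each intermediate part contributes the same function of $(x_i,\sigma_i)$, since it starts from $\chi_{x_i}$ and ends with the weight $\chi_{x_i}$. The strands contribute a constant times

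$$
\hat a^-_{t_j}(x_{j-1},x_j)\prod_{i\ne j}\hat a^+_{t_i}(x_{i-1},x_i)\prod_{i=1}^k\bar p_{x_i}^{-1}.
$$

Now substitute $x_i\to x_{k-i}$, $t_i\to t_{k+1-i}$, $j\to k+1-j$, and $\sigma_i\to\sigma_{k-i}$ for $0<i<k$. This preserves the domain and the measure, and it changes the sign of the integrand. The integral is therefore zero. ∎

## Appendix B: Proof of Proposition 1

In Steps 1–3, constants may depend on $h$ and $k$ but not on $\varepsilon$ or $\tau$.

We use Aronson's estimates [10]. On bounded time intervals, the fundamental solution of $\frac12\Delta+\beta\cdot\nabla+V$, with bounded measurable $\beta$ and $V$, lies between constant multiples of Brownian kernels taken at constant multiples of the elapsed time. Periodizing gives the same bounds on the torus.

### 1. Moments of a ring

Put $\ell=h/2$ and $N=\lceil\tau/\ell\rceil$. The blocks $\xi_m=X[m\ell,(m+5)\ell]$ have a common law $\mu$. To each block attach matrices indexed by bins,

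$$
A^\pm(x,y)=\varepsilon^{-d}\int_{m\ell}^{(m+1)\ell}\!ds\int_h^{2h}\!dt\;a^\pm(\gamma)\,\mathbf 1\{x(\gamma)=x,\ y(\gamma)=y\}.
$$

Let $\Pi$ be the projection whose entries all equal $\varepsilon^d$. Equation (A2) with $U=0$ shows that $\mathrm EA^+=\ell\Pi$ and that $\bar A=\mathrm EA^-$ is antisymmetric.

Let $Y$ denote either matrix with $a^\pm$ replaced by $|a^\pm|$. We claim that

$$
\mathrm EY(x,y)\le C\varepsilon^d,\qquad
\mathrm E[Y(x,y)Y(x',y')]\le C\varepsilon^{2d}G(x,x')G(y,y'). \tag{B1}
$$

Here $G=\int_0^1\bar g_\sigma\,d\sigma$, and $\bar g_\sigma(x,x')$ is the average over $x\times x'$ of the Brownian kernel at time $C_0\sigma$, for a suitable constant $C_0$.

To see this, bound $\kappa$ by a constant and $|I|$ by $e^I+e^{-I}$. The product of two weights is then at most a constant times a sum of four exponential functionals with bounded coefficients. Aronson's upper bound applies to the kernel weighted by each of them.

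Both starting times precede both ending times by at least $\ell$, and the kernel across this gap is bounded. For fixed times the expectation is thus at most

$$
C\varepsilon^{4d}\,\bar g_{|s-s'|}(x,x')\,\bar g_{|s+t-s'-t'|}(y,y').
$$

Integrating over the four times gives the second bound in (B1). The first follows in the same way with one strand.

We have $\varepsilon^{2d}\sum_{x,x'}\bar g_\sigma=1$ and $\bar g_\sigma\le C(\sigma+\varepsilon^2)^{-d/2}$. Hence

$$
\varepsilon^{2d}\sum_{x,x'} G=1,\qquad
\varepsilon^{2d}\sum_{x,x'} G^2\le C\int_0^1\!\!\int_0^1\frac{d\sigma\,d\sigma'}{(\sigma+\sigma'+\varepsilon^2)^{d/2}}\le C\tau_* . \tag{B2}
$$

Take $k$ independent blocks and condition $\operatorname{tr}(Y_1\cdots Y_k)$ on a set $\mathcal I$ of $r$ of them. Expand the square of this conditional expectation and use (B1). The sum factorizes over the $k$ junctions of the ring. By (B2), a junction costs at most $C\tau_*$ if both adjacent blocks belong to $\mathcal I$, and at most $C$ otherwise. Therefore

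$$
\big\|\mathrm E[\operatorname{tr}(Y_1\cdots Y_k)\,|\,\xi_{\mathcal I}]\big\|^2\le C\beta_r,\qquad
\beta_r=\begin{cases}\tau_*^{r-1},&1\le r<k,\\ \tau_*^k,&r=k.\end{cases} \tag{B3}
$$

### 2. Removing the nonlinear terms

Sort the strands in (A1) by the blocks in which they start. This gives

$$
Z=(k-1)!\,\tau^{1-k}\sum_{0\le m_1<\dots<m_k<N}H_{\boldsymbol m}(\xi_{m_1},\dots,\xi_{m_k}).
$$

The kernel $H_{\boldsymbol m}$ vanishes unless its blocks are separated by at least one unit of time. Its absolute value is bounded by a sum of $k$ traces of the kind in (B3).

Call $\boldsymbol m$ *interior* if all $m_{i+1}-m_i$ and $N-m_k$ exceed a sufficiently large constant. The time constraints are then automatic, and

$$
H_{\boldsymbol m}=\sum_j\operatorname{tr}(A^+_1\cdots A^-_j\cdots A^+_k).
$$

Apply the Hoeffding decomposition [11] with respect to $\mu^{\otimes k}$ to each kernel, and collect terms involving the same blocks:

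$$
Z=\text{const}+\sum_{r=1}^k\ \sum_{n_1<\dots<n_r}K_{\boldsymbol n}(\xi_{n_1},\dots,\xi_{n_r}).
$$

Each $K_{\boldsymbol n}$ integrates to zero against $\mu$ in each argument. It collects $O(N^{k-r})$ terms, so (B3) gives $\|K_{\boldsymbol n}\|^2\le CN^{2-2r}\beta_r$ in $L^2(\mu^{\otimes r})$.

For any such kernels on blocks separated by at least one unit of time,

$$
\mathrm E\Big(\sum_{\boldsymbol n}K_{\boldsymbol n}\Big)^2\le CN^r\max_{\boldsymbol n}\|K_{\boldsymbol n}\|^2. \tag{B4}
$$

Indeed, by (5) the arguments of each kernel have a bounded density with respect to $\mu^{\otimes r}$. So $|\mathrm EK_{\boldsymbol n}K_{\boldsymbol n'}|\le C\max\|K\|^2$.

Among the $2r$ blocks in this product, counted with multiplicity, choose the one farthest from its nearest neighbour, at distance $L$. If $L\ge1$, then by (5) and the Markov property, replacing that block by an independent copy changes the joint density by a factor $1+O(e^{-cL})$. After the replacement the expectation is zero. The bound thus improves by a factor $Ce^{-cL}$.

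If every block is within distance $L$ of another, the blocks form at most $r$ groups. There are at most $CN^r(1+L)^{2r}$ such configurations. Summing over $L$ proves (B4).

The terms with $r\ge2$ consequently have total second moment at most

$$
C\tau\Big[\sum_{r=2}^{k-1}\Big(\frac{\tau_*}{\tau}\Big)^{r-1}+\frac{\tau_*^k}{\tau^{k-1}}\Big]=o(\tau). \tag{B5}
$$

Here we used $\tau_*^k/\tau^{k-1}\le\tau_*^{1-\delta(k-1)}$. This last term is the reason for taking long rings.

### 3. The linear term

Apart from the last $O(1)$ values of $n$, whose contribution is bounded in $L^2$, all but $O(N^{k-2})$ of the tuples containing $n$ are interior. Antisymmetry gives $\Pi\bar A\Pi=0$. Up to centring and an $L^2$ error $O(1/N)$, we therefore have

$$
K_n=\operatorname{tr}(A^-\Pi)+\ell^{-1}\big[\operatorname{tr}(A^+\bar A\Pi)+\operatorname{tr}(A^+\Pi\bar A)\big]. \tag{B6}
$$

The row sums of $\bar A$ are

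$$
\sum_y\bar A(x,y)=\ell\int_h^{2h}\frac{dt}{ht}\,\mathrm E_x^0\Big[I\;\varepsilon^d\sum_y\chi_y(X_{t-2\varepsilon^2})\Big].
$$

The Brownian kernel weighted by $I$ is the kernel of $\int_0^te^{\sigma\Delta/2}(J\cdot\nabla)e^{(t-\sigma)\Delta/2}d\sigma$. It is continuous for $t>0$ and integrates to zero in its final point. The function $\varepsilon^d\sum_y\chi_y$ is bounded and has average one on every bin. Hence the row sums tend to zero uniformly, and by antisymmetry so do the column sums. Since $A^+\ge0$ and $\operatorname{tr}(A^+\Pi)$ is bounded in $L^2$, the bracket in (B6) tends to zero in $L^2$.

Next, $\operatorname{tr}(A^-\Pi)=\iint a^-\,ds\,dt$. Under Brownian motion with a uniform start, $X_{\varepsilon^2s}/\varepsilon$ modulo one is a stationary Brownian motion on the unit torus. The weight $\kappa$ is a fixed bounded functional of it, with mean one. By the ergodic theorem, the measures $\kappa(X[s,s+\varepsilon^2])\,ds$ converge weakly to Lebesgue measure, in probability. Absolute continuity transfers this to the diffusion.

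The other factors in $a^-$ converge uniformly in $(s,t)$ to the continuous function

$$
a_0(\gamma)=\frac{\int_\gamma J\cdot dX}{h\,t\,p(X_s)\,M(\gamma)},
$$

and their suprema are bounded in $L^4$. Thus $\iint a^-\to\iint a_0$ in $L^2$ on each block. Combining (B5) with (B4) for $r=1$ yields

$$
\operatorname{Var}(Z-Z_0)=o(\tau),\qquad Z_0=\int_0^{N\ell}ds\int_h^{2h}dt\;a_0(X[s,s+t]). \tag{B7}
$$

### 4. Comparison with the score

Write $I_{s,\sigma}=\int_s^\sigma J\cdot dX$ and $M_{s,\sigma}=M(X[s,\sigma])$. Itô's formula gives

$$
d_\sigma\big(M_{s,\sigma}^{-1}I_{s,\sigma}\big)=M_{s,\sigma}^{-1}\big[J(X_\sigma)-I_{s,\sigma}\,b(X_\sigma)\big]\cdot dW_\sigma .
$$

By the stochastic Fubini theorem, $Z_0$ is an Itô integral. Its integrand at time $\sigma$ is a weighted integral of

$$
M_{s,\sigma}^{-1}\big[J(X_\sigma)-I_{s,\sigma}\,b(X_\sigma)\big]/p(X_s),\qquad \sigma-2h\le s\le\sigma .
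$$

The total weight is one for $2h\le\sigma\le N\ell$ and at most one elsewhere. Each displayed vector differs from $v(X_\sigma)$ by $O(\sqrt h)$ in $L^2$. Hence $\|Z_0-S_\perp\|^2\le C(h\tau+1)$, with $C$ independent of $h$. Together with (B7) and Lemma 1, this proves Proposition 1. ∎

## Appendix C: Reading the score from one cycle

Let $|z|$ denote distance from the origin of the torus. Fix $\eta>0$. Choose $R<1/12$ and a smooth field $\tilde v$ that vanishes on $\{|z|\le3R\}$ and satisfies $\int|v-\tilde v|^2p\le\eta^2$. Take $\rho<R/4$ and let $D=\{|z|<3\rho\}$. Constants in this appendix are independent of $\rho$.

### 1. Cycles and excursions

We use Nummelin's splitting [12]. Let $\nu_z$ be the exit law of the ball of radius $2\rho$ from $z$. Harnack's inequality gives $\nu_z\ge c\nu_0$ for $|z|=\rho$.

Consider the successive passages from radius $\rho$ to radius $2\rho$. At the end of a passage from $z$ to $z'$, declare it a *link* with probability $c\,(d\nu_0/d\nu_z)(z')$. The endpoint of a link has law $\nu_0$, independently of everything before the link.

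Deleting the links leaves an initial piece $\zeta_0$ and, independently of it, i.i.d. *cycles* $\zeta_1,\zeta_2,\dots$. For fixed $\rho$, the durations of the cycles together with their following links are stationary, one-dependent and have exponential tails. Let $m_\rho$ be their mean. The number completed by time $\tau$ is

$$
n(\tau)=\tau/m_\rho+O_P(\sqrt\tau). \tag{C1}
$$

A cycle spends a mean time at least $c\rho^2$ in $D$, whereas the stationary probability of $D$ is $O(\rho^d)$. So $m_\rho\ge c\rho^{2-d}$.

An *excursion* is the path during a maximal time interval outside $D$. It is *large* if it reaches radius $2R$. Let $\#\zeta$ count the excursions of $\zeta$ that reach radius $R$. From radius $3\rho$ the path reaches $\rho$ before $4\rho$ with probability at least $c$. Hence $\#\zeta$ has a geometric tail, uniformly in $\rho$.

For an excursion $e$, let $\mu_e$ be its unnormalized occupation measure and put $s(e)=\int_e\tilde v\cdot(dX-b\,dt)$. This vanishes unless $e$ is large.

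**Lemma 2.** *For each $\rho$ there is a bounded, weakly continuous function $\Phi$ of finite measures such that*

$$
\mathcal E(\zeta_1)=\sum_{e\subset\zeta_1\ \mathrm{large}}[s(e)-\Phi(\mu_e)]
$$

*has mean zero and second moment at most $C$.*

*Proof.* Brownian motion in $\mathbb R^d$, $d\ge4$, has no double points [13]. The same holds on the torus, because the displacement between two disjoint time intervals has a positive density. It holds for $X$ by absolute continuity.

Thus $\mu_e$ determines $e$ up to reversal: its support is an arc, and the masses of subarcs give the time parametrization. Stratonovich line integrals are measurable functions of $e$ that are odd under reversal, as one sees by defining them through symmetric mollification of the path.

Put $\mathcal A(e)=\int_eu\circ dX$. The map $e\mapsto\mu_e$ is injective on simple paths with $\mathcal A(e)>0$. By the Lusin–Souslin theorem there is a Borel function $\psi$ with $\psi(\mu_e)=s(e)$ on that set, and $\psi=0$ off its image. Then

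$$
|s(e)-\psi(\mu_e)|\le C\Big(\Big|\int_e\tilde v\circ dX\Big|+\operatorname{duration}(e)\Big)\mathbf 1\{\mathcal A(e)\le0\}. \tag{C2}
$$

Restart the clock at the beginning of a cycle or at the end of a large excursion. Since $\nabla\cdot(pu)=0$,

$$
\mathcal A_t:=\int_0^tu\circ dX=\int_0^tu\cdot dW+\int_0^t|u|^2dt .
$$

Solving the Poisson equation for $|u|^2$ writes this as $t\int|u|^2p$, plus a bounded term, plus an Itô integral with bounded integrand. The slope is positive because $u\not\equiv0$.

The first time $t_1$ at radius $2R$ has an exponential tail. It follows that

$$
\Lambda=\sup\{t:\mathcal A_t\le\max_{\sigma\le t_1}\mathcal A_\sigma\}
$$

has all moments bounded, uniformly in the starting point. So does $\sup_{t\le\Lambda}|\int_0^t\tilde v\circ dX|$.

The next large excursion starts before $t_1$. If it has $\mathcal A(e)\le0$, it ends by time $\Lambda$. The right side of (C2) therefore has a uniformly bounded conditional fourth moment.

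Let $\mathsf N$ be the intensity measure of the large excursions in one cycle. Summing over the restarts, whose expected number is at most $1+\mathrm E\#\zeta_1$, gives $\|s-\psi\|_{L^4(\mathsf N)}\le C$.

Let $\Phi_0$ be the conditional expectation of $s$ given $\mu_e$ under the normalized measure $\mathsf N$. Then $\mathsf N(s-\Phi_0)=0$, and $\|s-\Phi_0\|_{L^4(\mathsf N)}\le2\|s-\psi\|_{L^4(\mathsf N)}$. Approximate $\Phi_0$ in $L^4(\mathsf N)$ by a bounded continuous $\Phi$ with the same integral. Then $\mathrm E\mathcal E=0$, and two applications of Cauchy–Schwarz give

$$
\mathrm E\mathcal E^2\le\big[\mathrm E(\#\zeta_1)^3\big]^{1/2}\,\|s-\Phi\|^2_{L^4(\mathsf N)}\le C.\qquad∎
$$

### 2. The statistic

Given a histogram, discard the empty bins and the bins contained in $D$. Join two remaining bins if their closures touch. For each connected component $\mathcal C$ whose closure meets $\{|z|\ge2R\}$, let $\mu_{\mathcal C}$ place the time spent in each of its bins at the centre of that bin. Define

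$$
T=\sum_{\mathcal C}\Phi(\mu_{\mathcal C}).
$$

We also apply $T$ to the combined histogram of any collection of pieces.

For small $\varepsilon$ the links lie in discarded bins. Each excursion lies in one component, and each counted component contains an excursion that reaches radius $R$. Hence

$$
|T(\zeta_i:i\in\mathcal I)|\le\|\Phi\|_\infty\sum_{i\in\mathcal I}\#\zeta_i . \tag{C3}
$$

For a single cycle,

$$
T(\zeta_1)\to\sum_{e\subset\zeta_1\ \mathrm{large}}\Phi(\mu_e)\quad\text{in }L^2\text{ as }\varepsilon\to0. \tag{C4}
$$

To prove this, take one of the finitely many excursions $e$ that reach radius $R$. Choose times $t_-$ just before it and $t_+$ just after it at which the path is in the open set $D$. For small $\varepsilon$, fixed neighbourhoods of $t_\pm$ are spent in discarded bins.

The remaining parts of the path inside and outside $[t_-,t_+]$ are disjoint compact sets. For small $\varepsilon$ their bins do not touch. The component containing $e$ then receives mass only from $[t_-,t_+]$.

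Since $t_\pm$ can be taken arbitrarily close to $e$, the measure of this component converges to $\mu_e$. It is eventually counted exactly when $e$ is large. This proves almost sure convergence, and (C3) supplies domination.

## Appendix D: Proof of Proposition 2

Now $\rho$ and $\Phi$ are fixed, and constants may depend on them.

### 1. Contacts between cycles

Say that two pieces *touch* if their parts in $\{|z|\ge5\rho/2\}$ come within distance $2\sqrt d\,\varepsilon$. For small $\varepsilon$, $T$ is additive over the clusters of this relation. Let $\pi(\zeta)$ be the probability that an independent cycle touches a given piece $\zeta$.

Consider the sausage of radius $2\sqrt d\,\varepsilon$ around a Brownian path of unit duration in $\mathbb R^d$. Its Newtonian capacity has $L^m$ norm at most $C_m/\tau_*$ for every finite $m$.

- For $d\ge5$, cut the path into $\varepsilon^{-2}$ parts, cover the sausage of each by a ball, and use subadditivity. Each ball has capacity $O(\varepsilon^{d-2})$ in $L^m$.
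- For $d=4$, use scaling and the main theorem of Ref. [14]. It states that for a sausage of fixed radius and duration $t$, the capacity multiplied by $(\ln t)/t$ converges to a constant in every $L^m$ with $m<\infty$.

Girsanov's theorem and Cauchy–Schwarz give the same bound for the lift of $X$ to $\mathbb R^d$, from any starting point.

Let $\Gamma\subset\mathbb R^d$ be the lifted sausage around the part of $\zeta$ in $\{|z|\ge5\rho/2\}$. Let $\omega$ be its equilibrium measure, projected to the torus. Aronson's lower bound gives $\int_0^1p_t(z,z')\,dt\ge c\operatorname{dist}(z,z')^{2-d}$. Hence $\int_0^1\!\int p_t(z,z')\,\omega(dz')\,dt\ge c$ on the projection of $\Gamma$.

A new cycle starts at distance at least $\rho/4$ from that set, so its transition density there is bounded at all times. By the strong Markov property, it hits the set by time $L$ with probability at most $C(L+1)\operatorname{Cap}\Gamma$.

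Take $L=\ln^2\tau_*$. A piece lasts longer than $L$ with probability $O(\tau_*^{-2})$. Subadditivity of capacity and Markov's inequality with a large $m$ now give

$$
\mathrm P\big(\pi(\zeta_i)>\tau_*^{\delta/2-1}\big)=O(\tau_*^{-2}).
$$

Put $n_0=\lfloor\tau/m_\rho\rfloor$. With probability tending to one, every piece $\zeta_0,\dots,\zeta_{2n_0}$ satisfies

$$
\pi(\zeta_i)\le\tau_*^{\delta/2-1},\qquad \#\zeta_i\le\ln^2\tau .
$$

Condition each piece on these bounds. This preserves independence and changes their joint law by $o(1)$ in total variation.

Any given piece now touches a given other cycle with probability at most $2\tau_*^{\delta/2-1}$. Since $\tau\le\tau_*^{1-\delta}$,

$$
\lambda:=4n_0\tau_*^{\delta/2-1}\le C\tau^{-\delta/2}.
$$

In particular, $\zeta_0$ touches none of these cycles with probability tending to one.

Counting spanning trees and integrating out their leaves shows that the cluster of a given cycle among $\zeta_1,\dots,\zeta_{2n_0}$ has at least $j$ members with probability at most

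$$
\frac{j^{j-2}\lambda^{j-1}}{(j-1)!}\le(e\lambda)^{j-1}.
$$

Let $V_i$ be the size of the cluster of $\zeta_i$ if that size is at least two, and zero otherwise. Then $\mathrm EV_i\le\mathrm EV_i^2\le C\lambda$.

### 2. Summing over cycles

Define

$$
\Delta_n=T(\zeta_1,\dots,\zeta_n)-\sum_{i=1}^nT(\zeta_i).
$$

By (C3) and additivity over clusters, inserting or removing $\zeta_i$ changes this quantity by at most $CV_i\ln^2\tau$. The Efron–Stein inequality [15] gives

$$
\operatorname{Var}\Delta_{n_0}\le Cn_0\lambda\ln^4\tau=o(\tau).
$$

For fixed $K$, the sum of $V_i\ln^2\tau$ over $|i-n_0|\le K\sqrt\tau$ has mean $o(\sqrt\tau)$. This controls $\Delta_n-\Delta_{n_0}$ throughout that range. It also controls the unfinished last cycle, which changes $T$ by at most $C(1+V_i)\ln^2\tau$, where $i$ is its index. The isolated initial piece contributes $O(\ln^2\tau)$.

These bounds in probability transfer back to the unconditioned law. With (C1), they yield

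$$
T(\boldsymbol q)=\sum_{i=1}^{n(\tau)}T(\zeta_i)+\text{const}+o_P(\sqrt\tau),
$$

where the constant is deterministic and may depend on $\tau$ and $\varepsilon$.

By (C4), Kolmogorov's maximal inequality and (C1), we may replace each $T(\zeta_i)$ by its limit at the cost of another constant and another $o_P(\sqrt\tau)$. The initial and unfinished pieces also contribute $o_P(\sqrt\tau)$ to $\int_0^\tau\tilde v\cdot dW$. Therefore

$$
S_\perp-T(\boldsymbol q)-\text{const}=\int_0^\tau(v-\tilde v)\cdot dW+\sum_{i=1}^{n(\tau)\wedge2n_0}\mathcal E(\zeta_i)+o_P(\sqrt\tau).
$$

The first term on the right has second moment at most $\eta^2\tau$. By Lemma 2 and Doob's inequality, the second has second moment at most $C'\tau/m_\rho$, with $C'$ independent of $\rho$. Since $m_\rho\to\infty$ as $\rho\to0$, we can choose $\rho$ so that this too is at most $\eta^2\tau$.

Finally, let $\eta\to0$ slowly along the given sequence of $(\tau,\varepsilon)$. The statistics $T'=T(\boldsymbol q)+\text{const}$ then satisfy Proposition 2. ∎
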